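\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[section]{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\OO}{\mathcal{O}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\vv}[1]{\mathbf{#1}}
\newcommand{\op}[1]{\mathsf{#1}}

\title{Segmented Operations using Two Ordinary Scans}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The MMV-RAM model of Sobczyk, Sorrentino, and Zouzias describes accelerators
with an AC[0] vector unit and a unit that multiplies by $s\times s$ matrices.
Their main theorem says that segmented scan and sum of $n$ integers take
$\OO(\log_s n)$ steps, while polynomial-work algorithms without the matrix unit
take $\Omega(\log n/\log\log n)$ steps. We give a short, self-contained proof.
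It runs one unsegmented scan routine twice, first to add and then to copy, and
subtracts the two results. No segmented recursion and no vector arithmetic are
needed. The work also improves. For $2\le s\le n$ and words of $B$ bits, wide
enough to hold the sums, segmented scan costs $\OO(n/s)$ rows of matrix
multiplication and $\OO(nB\sqrt s)$ vector work. The same holds for segmented
sum if every total stays at the end of its segment. Packing the totals into
consecutive positions multiplies the vector work by $\OO(\log_s n)$; the
previous bound for packed output was quadratic in $n$.
\end{abstract}

\section{Introduction}\label{sec:intro}

AI accelerators pair a Matrix Multiplication Unit (MMU) with a vector unit
(VCU). Segmented scan and sum, on which sparse matrix-vector products can be
built, are a basic test of how much the MMU helps with irregular computations.
Dakkak et al.~\cite{dakkak} mapped unsegmented scans to MMUs, and Zouzias and
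McColl~\cite{zm} obtained depth $\OO(\log_s n)$ with $s\times s$ tiles.
Sobczyk, Sorrentino, and Zouzias~\cite{ssz} then introduced the MMV-RAM model
and reached the same depth for segmented operations. They did so in two ways,
and we know of no other proof of their result. Below, $B$ is the word length
and $\MM(m)$ is the work of an MMU call with $m$ rows.

Their first approach scans the whole input, compresses the prefix sums found at
segment boundaries, and subtracts them. It is easy to describe, but it relies
on all-to-all circuits and has work $\OO(\MM(n/s)+nB(n+B))$
\cite[Thm.~4.2]{ssz}.

Their second approach lowers the work of segmented scan to
$\OO(\MM(n/s)+nB(s+B/s))$ \cite[Thm.~4.3]{ssz}. It recurses on values and
flags together. At each level it scans the blocks speculatively, repairs them
with a dedicated circuit, derives new flags, and later updates the first
segment of every block.

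\subsection{Contributions}

We show that the repair can be done once, after the summation has finished, by
the same routine that did the summation. This gives the following theorem.

\begin{theorem}\label{thm:main}
Let $2\le s\le n$, and let the input consist of $n$ flags and $n$ integers of
magnitude at most $M$, where $M\ge1$. In MMV-RAM, with $B\in\OO(\log(nM))$ bits
per element:
\begin{enumerate}
\item[(a)] The segmented scan, and the segmented sum with every total left at
the end of its segment, can be computed in
\[ \OO(\log_s n)\text{ steps and }\OO\big(\MM(\tfrac ns)+nB\sqrt s\big)
   \text{ work.} \]
\item[(b)] The segmented sum with the totals packed into consecutive positions
can be computed in
\[ \OO(\log_s n)\text{ steps and }
   \OO\big(\MM(\tfrac ns)+nB\sqrt s\,\log_s n\big)\text{ work.} \]
\item[(c)] An algorithm for any of these tasks that does not use the MMU and
has $n^{\OO(1)}$ work takes $\Omega(\log n/\log\log n)$ steps, even for $M=1$.
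\end{enumerate}
\end{theorem}

Parts (a) and (c) imply Theorem~4.3 of \cite{ssz}. Since
$\sqrt s\log_s n\le\sqrt n\log n=\OO(n)$, the three parts together imply
Theorem~4.2, under the polynomial-work hypothesis that Theorems~1.1 and~4.3
there attach to the lower bound. These are the two formal statements that make
up the main theorem of \cite{ssz}.

The informal summary \cite[Thm.~1.1]{ssz} omits the term $\MM(n/s)$ and quotes
$\OO(nB(s+B/s))$ for sums as well as scans, although only the quadratic bound
is proved there for packed sums. Part (a) gives the quoted vector work for sums
left in place. As $B\ge\log n$, part (b) gives it for packed sums when $s$ is a
fixed constant or $s\ge\log^2 n$. For packed sums we do not claim it uniformly
over the values of $s$ in between.

The ingredients are classical. Reducing a segmented sum-scan to an unsegmented
scan, a copy, and a subtraction is due to Blelloch~\cite{blelloch}, and the
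first approach of \cite{ssz} subtracts the same quantities. Our scan routine is
a form of the Brent--Kung recursion~\cite{bk} with wide blocks, as
in~\cite{zm}. Copying is a carry chain, and Chandra, Fortune, and
Lipton~\cite{cfl} showed that such prefix problems have small unbounded fan-in
circuits. Packing uses the rank-and-concentrate method of Nassimi and
Sahni~\cite{ns}, and the lower bound is that of Razborov~\cite{razborov} and
Smolensky~\cite{smolensky}. We prove everything that we use. Our contribution
is the way these pieces are fitted into MMV-RAM:
\begin{enumerate}
\item The repair is an unsegmented scan in its own right, so one lemma covers
both the summation and the repair.
\item The two scans need not share a block size. With blocks of length about
$s^{1/4}$, the brute-force formula for copying is already cheap enough.
\item Only one vector subtraction remains, and the MMU can do it. The VCU
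therefore needs no adders, and the term $nB^2/s$ disappears.
\end{enumerate}

\subsection{Notation}

Vectors are bold and indexed from zero, and logarithms are binary unless a base
is shown. We write $\vv x(i:j)$ for the entries $i,\dots,j-1$ and
$\vv x(i::b)$ for the entries $i,i+b,i+2b,\dots$. The matrix $\vv U_s$ is
$s\times s$, with ones on and above the diagonal and zeros below it. A boolean
operation between a word and a bit acts on every bit of the word.

\subsection{Outline}

Section~\ref{sec:background} defines the problems. Section~\ref{sec:model}
recalls the model and proves part (c). Section~\ref{sec:algorithms} proves
parts (a) and (b), and Section~\ref{sec:conclusion} concludes.

\section{Background and definitions}\label{sec:background}

The input is an integer vector $\vv x$ and a boolean vector $\vv f$, both of
length $n$, where $\vv f(i)=1$ marks the start of a segment. Position $0$
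always starts a segment, so we set $\vv f(0)=1$.

\begin{problem}[Segmented scan]
Let $h(i)$ be the largest $j\le i$ with $\vv f(j)=1$. For $0\le i<n$, compute
\[ \vv z(i)=\vv x(h(i))+\dots+\vv x(i). \]
\end{problem}

Segment ends are marked by $\vv g=(\vv f(1),\dots,\vv f(n-1),1)$. The
\emph{segmented sum} consists of the values $\vv z(i)$ with $\vv g(i)=1$. It is
\emph{in place} if these values keep their positions and the others are set to
zero. It is \emph{packed} if they are listed consecutively, in order.

\subsection{Circuits}

Circuits have $\neg$ gates and unbounded fan-in $\wedge,\vee$ gates. As in
\cite{ssz}, \emph{size} counts wires. An AC[0] family has constant depth and
polynomial size.

\section{The MMV-RAM model}\label{sec:model}

\subsection{Work/depth cost model}

We use the model of \cite[Section~3]{ssz}. A step is a scalar instruction, an
MMU call, or a VCU instruction.
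\begin{itemize}
\item An MMU call reads a vector as an $m\times s$ integer matrix, row by row,
and multiplies it by an $s\times s$ matrix. Its work $\MM(m)$ is linear in $m$.
As in \cite{ssz}, entries may be signed, and constant matrices such as
$\vv U_s$ are available in memory.
\item A VCU instruction is a uniform AC[0] family that the algorithm must
specify. Its work is the size of the circuit.
\end{itemize}
Integers are stored in two's complement with $B=\lceil\log(nM+1)\rceil+1$ bits.
We assume $s\le n$. (If $2\le n<s$, use $n$ in place of $s$ and pad the MMU
operands with zeros; this takes $\OO(1)$ steps and $\OO(1)$ MMU rows.)

Two kinds of vector instruction will be used without further comment. A
\emph{move} is a fixed strided gather or scatter, shift, interleaving,
truncation, or padding, with one wire per output bit. A \emph{mask} takes the
$\wedge$ of each word with a given bit. On $\ell$ words both have depth one and
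size $\OO(\ell B)$. Appendix~\ref{app:instructions} lists all the instructions
that we use.

\subsection{The lower bound without the MMU}

As in \cite[Fact~3.3]{ssz}, a $T$-step algorithm with polynomial work and no
MMU calls is regarded as the composition of its instructions, which is a
circuit of depth $\OO(T)$ and polynomial size. Give it $\vv x\in\{0,1\}^n$ and
a single segment. The lowest bit of the total is then the parity of $\vv x$.
So Theorem~\ref{thm:main}(c) follows from the next lemma. The reduction is the
one in \cite{ssz}, where the lemma is deduced from H\aa stad's
theorem~\cite{hastad}. We include the short polynomial argument instead, so
that nothing is left as a black box.

\begin{lemma}[\cite{razborov,smolensky}]\label{lem:parity}
A circuit of size $S=n^{\OO(1)}$ for the parity of $n$ bits has depth
$d=\Omega(\log n/\log\log n)$.
\end{lemma}
\begin{proof}
Work over $\mathbb F_3$ and let $k=\lceil\log_3(4S)\rceil$. Replace $\neg u$ by
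$1-u$, replace $\bigvee_i u_i$ by
$1-\prod_{j=1}^k\big(1-(\sum_i c_{ij}u_i)^2\big)$ with fresh independent
uniform $c_{ij}\in\mathbb F_3$, and treat $\wedge$ by De Morgan's law. On any
fixed boolean arguments a gate errs with probability at most $3^{-k}$. By a
union bound and averaging, some polynomial $P$ of degree at most $D=(2k)^d$
equals parity on a set $G$ of at least $\frac34 2^n$ inputs.

Let $y_i=1-2x_i\in\{\pm1\}$. Every function $G\to\mathbb F_3$ is a multilinear
polynomial in the $y_i$. On $G$ we have
$\prod_{i\in I}y_i=(1-2P)\prod_{i\notin I}y_i$, so the multilinear monomials of
degree at most $n/2+D$ already span these functions. Hence
\[ \tfrac34 2^n\le|G|\le\sum_{j\le n/2+D}\binom nj
   \le 2^{n-1}+(D+1)\frac{2^n}{\sqrt n}. \]
Thus $(2k)^d\ge\sqrt n/4-1$, and $k=\OO(\log n)$ gives the claim.
\end{proof}

\section{Segmented operations in MMV-RAM}\label{sec:algorithms}

We start with the unsegmented routine. Let $\circ$ be an associative operation
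with identity $e$ on elements of $\OO(B)$ bits. The \emph{prefixes} of a vector
$\vv y$ of length $\ell$ are
\[ P(0)=e,\qquad P(i)=\vv y(0)\circ\dots\circ\vv y(i-1)\quad(1\le i\le\ell). \]
Let $\op{BLOCK}$ be the operation that cuts a vector into blocks of length $b$
and replaces each block $(y_0,\dots,y_{b-1})$ by
$(y_0,\ y_0\circ y_1,\ \dots,\ y_0\circ\dots\circ y_{b-1})$.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\Procedure{Prefix}{$\vv y;\circ,b$}
  \Comment{$\ell=\operatorname{len}(\vv y)$, $m=\lfloor\ell/b\rfloor$}
\State \textbf{if} $\ell=0$ \textbf{then return} $(e)$
\State $\vv t\gets\op{BLOCK}(\vv y(0:mb))(b-1::b)$
  \Comment{Products of the $m$ full blocks}
\State $\vv w\gets(e,\vv y(0),\dots,\vv y(\ell-1))$, padded with $e$ to length
  $(m+1)b$
\State $\vv w(0::b)\gets\textsc{Prefix}(\vv t;\circ,b)$
\State \Return $\op{BLOCK}(\vv w)(0:\ell+1)$
\EndProcedure
\end{algorithmic}
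\caption{Unsegmented scan from $\op{BLOCK}$ and moves}\label{alg:prefix}
\end{algorithm}

\begin{lemma}[Scan]\label{lem:scan}
Let $2\le b\le n$, and suppose that $\op{BLOCK}$ takes one step and $\OO(w)$
work per block. On a vector of length $n$, Algorithm~\ref{alg:prefix} returns
$P(0),\dots,P(n)$ in $\OO(\log_b n)$ steps and $\OO(wn/b+nB)$ work.
\end{lemma}
\begin{proof}
By induction on $\ell$, the recursive call returns $P(0),P(b),\dots,P(mb)$.
Block $k$ of $\vv w$ is then $(P(kb),\vv y(kb),\dots,\vv y(kb+b-2))$, where
entries past the end of $\vv y$ are $e$. So $\op{BLOCK}$ puts $P(kb+j)$ in
position $kb+j$ whenever $0\le j<b$ and $kb+j\le\ell$.

The calls have lengths $\lfloor n/b^j\rfloor$, $j=0,1,\dots$, so there are
$\OO(\log_b n)$ of them, each with $\OO(1)$ steps of its own. A call of length
$\ell\ge1$ processes $2\lfloor\ell/b\rfloor+1$ blocks. These counts sum to
$\OO(n/b)$, and the moves cost $\OO(bB)$ per block.
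\end{proof}

\subsection{Segmented scan}

Let $r$ be the least power of two with $r\ge s^{1/4}$. Then
\begin{equation}\label{eq:r}
2\le r\le s,\qquad r^2\le4\sqrt s,\qquad \log_r n\le4\log_s n.
\end{equation}
We apply Lemma~\ref{lem:scan} to two operations.

\paragraph{Adding, on the MMU.}
For integer addition and $b=s$, $\op{BLOCK}$ is multiplication by $\vv U_s$, so
$w=\MM(1)$. The scan takes $\OO(\log_s n)$ steps and $\OO(\MM(n/s)+nB)$ work.

\paragraph{Copying, on the VCU.}
Add a blank symbol $\bot$ to the set of words. Define $u\triangleright v=u$ if
$v=\bot$, and $u\triangleright v=v$ otherwise. A product equals its last
non-blank factor, or $\bot$ if there is none, so $\triangleright$ is
associative with identity $\bot$. Encode a word $v$ as $(1,v)$ and $\bot$ as
$B+1$ zeros. If $\delta_j$ denotes the first bit of $y_j$, then
\begin{equation}\label{eq:copy}
y_0\triangleright\dots\triangleright y_i
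=\bigvee_{j\le i}\big(y_j\wedge\neg\delta_{j+1}\wedge\dots\wedge
 \neg\delta_i\big).
\end{equation}
Indeed, a term vanishes if $y_j$ is blank or is followed by a non-blank entry,
and otherwise it equals $y_j$. For $b=r$, formula~\eqref{eq:copy} computes each
of the $r(B+1)$ output bits of a block as an $\vee$ of at most $r$ conjunctions
of at most $r$ literals. So $\op{BLOCK}$ is a VCU instruction with $w=r^3B$.
By~\eqref{eq:r}, the scan takes $\OO(\log_s n)$ steps and
$\OO(nr^2B)=\OO(nB\sqrt s)$ work.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\Procedure{SegScan}{$\vv x,\vv f$}
\State $\vv p\gets\textsc{Prefix}(\vv x;+,s)$
\State $\vv y(i)\gets\vv p(i)$ if $\vv f(i)=1$, else $\bot$, for $0\le i<n$
  \Comment{A mask}
\State $\vv q\gets\textsc{Prefix}(\vv y;\triangleright,r)$
\State \Return $\vv p(1:n+1)-\vv q(1:n+1)$ \Comment{One MMU call}
\EndProcedure
\end{algorithmic}
\caption{Segmented scan as the difference of two scans}\label{alg:segscan}
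\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
In Algorithm~\ref{alg:segscan}, the last non-blank entry among
$\vv y(0),\dots,\vv y(i)$ is $\vv p(h(i))$. Therefore output $i$ is
\[ \vv p(i+1)-\vv q(i+1)=\vv p(i+1)-\vv p(h(i))
   =\vv x(h(i))+\dots+\vv x(i)=\vv z(i). \]

The two scans were costed above. For the subtraction, lay out the pairs
$(\vv p(i+1),\vv q(i+1))$ in zero-padded rows of length $s$, with
$\lfloor s/2\rfloor$ pairs per row. Multiply by the constant matrix whose
column $j$, for $j<\lfloor s/2\rfloor$, has $1$ in row $2j$ and $-1$ in row
$2j+1$, all other entries being zero. There are at most $4n/s$ rows, so this
takes $\OO(1)$ steps and $\OO(\MM(n/s)+nB)$ work, moves included.

Every integer stored during the algorithm is a sum of consecutive entries of
$\vv x$, possibly an empty one. Its magnitude is at most $nM$, so it fits in
$B$ bits. Finally, masking $\vv z$ with $\vv g$ gives the segmented sum in
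place.
\end{proof}

For example, $\vv x=(3,1,4,1,5,9)$ and $\vv f=(1,0,0,1,0,1)$ give
\[ \vv p=(0,3,4,8,9,14,23),\quad \vv y=(0,\bot,\bot,8,\bot,14),\quad
   \vv q=(\bot,0,0,0,8,8,14), \]
and hence $\vv z=(3,4,8,1,6,9)$.

\subsection{Packed segmented sum}

It remains to move each total to its rank. One all-to-all circuit would do this
within the quadratic bound of \cite[Thm.~4.2]{ssz}. We save work by routing on
one base-$r$ digit of the rank at a time.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Compute $\vv z$ by part (a) and the ranks $\vv a=\textsc{Prefix}(\vv g;+,s)$,
which are at most $n$. The entry $\vv a(n)$ is the number of segments. Let
$L=\lceil\log_r n\rceil$ and $N=r^L<rn$. Form $N$ cells, where cell $i$ holds
the pair $(\vv z(i),\vv a(i))$ if $i<n$ and $\vv g(i)=1$, and holds zeros
otherwise.

The instruction $\op{ROUTE}$ sends the content $(v,c)$ of each cell $j$ to cell
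$\lfloor j/r\rfloor+(c\bmod r)N/r$, as the pair $(v,\lfloor c/r\rfloor)$. Each
cell takes the bitwise $\vee$ of what it receives, so zero cells have no
effect. A cell has $r$ possible senders, each gated by a conjunction of
$\log r\le B$ literals. Hence $\op{ROUTE}$ has constant depth and size
$\OO(NrB)=\OO(nB\sqrt s)$.

Apply $\op{ROUTE}$ $L$ times. By induction on $t$, after $t$ rounds the total
that started in cell $i$ with rank $a$ is paired with $\lfloor a/r^t\rfloor$
and lies in cell
\[ \lfloor i/r^t\rfloor+(a\bmod r^t)\,N/r^t. \]
For the induction we only need that these cells are distinct. The first summand
is less than $N/r^t$, so two totals in one cell would have $|i-i'|<r^t$ and
$a\equiv a'\pmod{r^t}$. This is impossible, because $0<|a-a'|\le|i-i'|$. After
$L=\OO(\log_s n)$ rounds, the total of rank $a$ is in cell $a$.
\end{proof}

\section{Conclusion \& future work}\label{sec:conclusion}

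The segmented scan bound follows from Lemma~\ref{lem:scan},
formula~\eqref{eq:copy}, and the identity
$\vv z(i)=\vv p(i+1)-\vv p(h(i))$. Compared with \cite[Appendix~A.2]{ssz}, the
proof has no recursion on flags, no speculation-reverting circuit with its
integer equality tests, no first-segment update, and no AC[0] adders. The word
length needs no level-by-level analysis, and one recursion serves for
unsegmented scans, segmented scans, and ranks. We leave open how far the factor
$\log_s n$ in the work of packing can be reduced.

\appendix
\section{VCU instructions}\label{app:instructions}

The model requires the parameters of every vector instruction to be stated.
They are given below for operands and results of at most $\ell$ elements. All
the families are uniform, and no fan-in or fan-out depends on $\ell$. The
instruction $\op{ROUTE}$ is used only for packing.

\begin{center}
\begin{tabular}{lcccc}
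\hline
Instruction & Size & Depth & Fan-in & Fan-out\\
\hline\hline
Move & $\OO(\ell B)$ & $1$ & $\OO(1)$ & $\OO(1)$\\
Mask & $\OO(\ell B)$ & $1$ & $2$ & $\OO(B)$\\
$\op{BLOCK}$ for $\triangleright$ & $\OO(\ell r^2B)$ & $3$ & $r$
  & $\OO(r^2B)$\\
$\op{ROUTE}$ & $\OO(\ell rB)$ & $4$ & $r$ & $\OO(r+B)$\\
\hline
\end{tabular}
\end{center}

\end{document}
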